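# Covariate-dependent Graphical Model Estimation without the Covariate: Minimax Rates and Polynomial-time Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a covariate-dependent graphical model, each of $n$ individuals has its own graph and contributes one observation. Existing estimators use the covariate to decide which individuals to pool. We show that for large sparse graphs the covariate is not needed. Suppose that the precision matrix on $p$ nodes has bounded degree and is an $m$-smooth function of a $q$-dimensional covariate. When the covariate is hidden, the minimax rate for estimating the individual graphs is $n^{-2m/(2m+q)}+(\log p)/n+(\log p)/p$. Only the last term is due to hiding it. For $n\le p\le\exp(n^c)$, we give an adaptive polynomial-time estimator that attains this rate, apart from edges below a vanishing strength threshold. It does not require Gaussianity. For Gaussian data with $q>2m$, it is minimax optimal with no condition on edge strengths. Lower bounds for low-degree polynomial estimators match its worst-case rates up to logarithmic factors.

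## 1 Introduction

A graphical model describes how each coordinate of a random vector $x\in\mathbb R^p$ depends on the others. In a heterogeneous population this dependence changes with a covariate $z$, such as age or genotype. A standard formulation is
$$x_j=\sum_{k\ne j}\beta_{jk}(z)x_k+\varepsilon_j,\qquad j\in[p],\tag{1}$$
where, given $z$, the vector $x$ is centered and $\varepsilon_j$ is uncorrelated with $x_{-j}$. Write $\Sigma(z)=\operatorname{Cov}(x\mid z)$ and $\Theta(z)=\Sigma(z)^{-1}$. Then $\beta_{jk}=-\Theta_{jk}/\Theta_{jj}$. For Gaussian data, the support of $\Theta(z)$ is the conditional independence graph at $z$.

Lin, Zhang and Michailidis (2025) fit (1) with neural networks and obtain a graph for each sampled individual. For $m$-smooth coefficients, their best bound on the error per node is $(p^2/n)^{2m/(2m+q)}$, up to logarithms. They leave larger $p$ open, pointing to sparsity and multi-task learning. They also report better performance when all coefficients share one network backbone.

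That observation suggests a stronger possibility. If many edges respond to the same features of an individual, the responses may reveal those features. This matters because the variables that modulate a network are often unmeasured. We therefore ask whether the individual graphs can be estimated from $x^1,\dots,x^n$ alone, efficiently, and as accurately as if the right covariate had been recorded. In high dimensions the answer is yes, except for a computational obstruction at weak edges, which we quantify.

### 1.1 Related Work

**Observed covariates.** Guarantees exist for kernel smoothing (Zhou et al., 2010; Kolar et al., 2010), linear dependence (Zhang and Li, 2023) and neural networks (Lin et al., 2025). Ni (2027) allows latent nodes, but still observes the covariate.

**Heterogeneity without covariates.** Tran et al. (2020) require known blocks of identically distributed samples. Hao et al. (2018) analyze finite mixtures from a good initialization. Kuijjer et al. (2019) construct single-sample networks without convergence rates. Dagan et al. (2021) bound the error of one-sample Ising estimation by metric entropy. Our information-theoretic upper bound follows their principle, which does not supply an efficient algorithm here.

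**Matrix estimation.** Unobserved smooth positions also arise in graphon estimation (Chatterjee, 2015; Gao et al., 2015). Here one could apply singular value thresholding to the $n\times p^2$ matrix of products $x^i_jx^i_k$. At rank $h$, its error bound per node contains $hp/n$, which is vacuous for $p\ge n$. Sparse low-rank denoising (Yang et al., 2016) screens columns by their energy under homoskedastic noise. Our noise variances are unknown and vary with the individual, which confounds this screening. We know of no earlier minimax rate, or efficient rate-optimal estimator, for (1) with a hidden continuous covariate.

### 1.2 Our Contributions

- We determine the minimax rate with the covariate hidden (Theorem 1).
- We give a polynomial-time estimator with an oracle inequality that refers to no covariate (Theorem 2). It therefore adapts to every smooth explanation of the heterogeneity at once.
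- We prove matching lower bounds for low-degree polynomial estimators (Theorem 3).

**Table 1.** Rates for $n\le p\le n^{O(1)}$, with $r_n=n^{-2m/(2m+q)}$. The last column omits logarithms, and its gaps from $r_n$ are proved for low-degree polynomials.

| Data | Observed covariate | Hidden covariate | Hidden, efficient, no weak edges | Hidden, efficient, worst case |
|---|---|---|---|---|
| Gaussian | $r_n$ | $r_n$ | $r_n$ | $r_n+n^{-1/2}$ |
| General | $r_n$ | $r_n$ | $r_n$ | $n^{-2m/(4m+q)}$ |

## 2 Graphical Model Estimation with a Hidden Covariate

We view an array $T=(T^1,\dots,T^n)$ of symmetric $p\times p$ matrices as an $n\times p^2$ matrix. Its column for $e=(j,k)$ is $T_e\in\mathbb R^n$, and $T_J$ sets the columns outside $J$ to zero. A graph is identified with a symmetric subset of $[p]^2$ containing the diagonal; its edges and degrees ignore the diagonal. The norm $\|\cdot\|$ is Euclidean or Frobenius.

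Put $S^i=x^ix^{i\top}$ and $\ell=\log(np)$. Let $\mathcal K$ be the set of symmetric matrices with spectrum in $[1/\Lambda,\Lambda]$. The constant $C_0=C_0(\Lambda)$ is fixed in Lemma 1.

With an observed covariate, one would estimate the covariances by $WS$, for an $n\times n$ smoother $W$ built from the $z^i$. We instead learn $W$ by one of two semidefinite programs.

**Program P1 (general data).** For each $h\in[n]$, minimize $t$ over symmetric $W,H,K$ subject to
$$0\preceq W\preceq I,\quad \operatorname{tr}W\le h,\quad \|H\|_{\max}\le C_0\sqrt{n\ell},\quad K\succeq0,\quad \max_eK_{ee}\le t,$$
$$\tfrac12S^\top(I-W)S\preceq C_0nI+H+K.$$
Call the value $t_h$. Choose $\hat h$ to minimize $t_h/n+\operatorname{pen}(h)$, where $\operatorname{pen}(h)=\sqrt{h\ell/n}+h/p$. Let $\widehat W$ be the corresponding smoother. The three terms on the right of the last constraint allow for the noise covariance, its sampling fluctuation, and approximation error.

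**Program P2 (Gaussian data).** Let $\mathcal V$ consist of the $p^2$ unit vectors $\mathbf e_j$ and $(\mathbf e_j\pm\mathbf e_k)/\sqrt2$, $j<k$. Put $y_v=((v^\top x^i)^2)_{i\le n}$. Minimize $t+(1+n/p)\operatorname{tr}W$ over $t\ge0$ and $0\preceq W\preceq I$, subject to
$$y_v^\top Wy_v\ \ge\ \tfrac13\|y_v\|^2-C_0\sqrt{n\ell}-t\qquad(v\in\mathcal V).$$
Call the solution $(\hat t,\widehat W)$. A centered Gaussian $g$ satisfies $(\mathbb Eg^2)^2=\mathbb Eg^4/3$. Hence the signal carries one third of the expected energy of $y_v$, however the variances change. P2 seeks a smoother of small trace that captures this third in every direction.

The learned smoother is used only to select edges, whose values are then refitted. Let $\operatorname{SVT}_\lambda$ replace each singular value $\sigma$ by $(\sigma-\lambda)_+$. It preserves zero columns and equalities between columns. Let $\Pi$ clip the eigenvalues of each $T^i$ to $[1/\Lambda,\Lambda]$; this is the Euclidean projection onto $\mathcal K^n$.

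> **Exhibit 1: Learning pipeline without the covariate**
>
> **Input:** $x^1,\dots,x^n$, a degree bound $d$, and $\Lambda$.
>
> Set $\eta=\Lambda^{-2}$, $\epsilon=\Lambda^{-4}/4$, $\bar d=d+\lceil2d/\epsilon^2\rceil$, $\lambda^2=2\bar dC_0(n+p)$ and $T=(I,\dots,I)$. Compute $\widehat W$ by P1 or P2, and put $\widetilde\Sigma=\widehat WS$. Repeat $\lceil\ell/\epsilon\rceil$ times:
>
> 1. `[gradient]` Put $F^i=T^i+\eta(T^i)^{-1}$ and $Y=F-\eta\widetilde\Sigma$.
> 2. `[selection]` Scan the pairs $j<k$ by decreasing $\|Y_{jk}\|$. Accept a pair if both endpoints currently have degree below $\bar d$. Call the resulting graph $G$.
> 3. `[refit]` Set $T\leftarrow\Pi\big(F_G-\eta\operatorname{SVT}_\lambda(S_G)\big)$.
>
> **Output:** $\widehat\Theta=T$ and $\widehat\beta^i_{jk}=-\widehat\Theta^i_{jk}/\widehat\Theta^i_{jj}$.

**Remark 1 (Computation).** Counting real arithmetic operations, the running time is a fixed polynomial in $n$ and $p$. An additive error of 1 in the semidefinite objectives changes only constants below.

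**Remark 2 (Origins).** The entrywise perturbation in P1 comes from the dual of the sparse PCA relaxation (d'Aspremont et al., 2007; Berthet and Rigollet, 2013). P2 has the form of a fair PCA program (Samadi et al., 2018). Selecting more edges than the truth contains follows Jain et al. (2014).

## 3 Theoretical Results

### 3.1 Preliminaries and A Road Map

**Definitions.** The pairs $(x^i,z^i)$ are independent, with $z^i\in[-1,1]^q$. Write $\Sigma^i=\Sigma(z^i)$ and $\Theta^i=\Theta(z^i)$. The loss is the squared error per individual and node,
$$\mathcal L=\frac1{np}\sum_{i=1}^n\|\widehat\Theta^i-\Theta^i\|^2.$$
Write $m=m_0+s$, with $m_0$ an integer and $0<s\le1$. A function is $(m,B)$-smooth if its derivatives of order at most $m_0$ are bounded by $B$, and those of order $m_0$ are $s$-Hölder with constant $B$.

**Assumptions.** Throughout, $n,p,\Lambda,B\ge2$ and $d\ge1$.

**Assumption 1 (Distribution).** Given $z$, the vector $x$ is centered, $\Sigma(z)\in\mathcal K$, and $x$ is distributed as a $\sqrt\Lambda$-Lipschitz image of a standard Gaussian vector.

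The last condition covers Gaussian and strongly log-concave laws.

**Assumption 2 (Sparsity).** All $\Theta(z)$ are supported in one unknown graph $E$ of maximum degree at most $d$.

Different individuals may have different subgraphs of $E$.

**Assumption 3 (Smoothness).** Every entry of $\Theta(\cdot)$ is $(m,B)$-smooth.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3 with uniform $z$, and let $\mathcal P_{\rm N}$ be its Gaussian subclass. All upper bounds hold conditionally on arbitrary $z^1,\dots,z^n$. Constants in Theorem 2 and its proof depend only on $\Lambda$. Elsewhere they may also depend on $d,m,q,B$.

The main proof has three steps. Lemma 1 controls the noise uniformly over graphs. Lemma 2 splits the error of $\widetilde\Sigma$ into a part that is uniformly small and a part whose total has the optimal order. A contraction argument then shows that the first part can only cause weak edges to be missed.

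### 3.2 Main Results

**Theorem 1 (The price of hiding the covariate).** Let $R_{\rm obs}$ and $R_{\rm hid}$ be the minimax values of $\mathbb E\mathcal L$ for estimators that do and do not observe the $z^i$. There is a constant $p_0$ such that for all $p\ge p_0$ and all $n$, over either $\mathcal P$ or $\mathcal P_{\rm N}$,
$$R_{\rm obs}\asymp1\wedge\Big(n^{-\frac{2m}{2m+q}}+\frac{\log p}n\Big),\qquad R_{\rm hid}\asymp1\wedge\Big(n^{-\frac{2m}{2m+q}}+\frac{\log p}n+\frac{\log p}p\Big).$$

The first rate is the familiar benchmark. The second agrees with it as soon as $p/\log p\gtrsim n^{2m/(2m+q)}$. However, the estimator used in the proof searches over all graphs and all hidden positions.

To state the efficient result, define
$$\alpha_h=\min_{U\subseteq\mathbb R^n,\ \dim U\le h}\ \max_e\frac{\operatorname{dist}(\Sigma_e,U)^2}{n},\qquad r=\min_{h\in[n]}\Big\{\alpha_h+\frac hn+\frac hp\Big\}+\frac{\ell^2}n.$$
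Thus $\alpha_h$ is the error in representing the covariances by $h$ shared features of the individuals. These features are arbitrary. The strength of an edge is $w_e=\|\Theta_e\|^2/n$, and we put
$$\operatorname{Weak}(t)=\frac1p\sum_{j\ne k}w_{jk}\mathbb 1\{w_{jk}\le t\}\ \le\ dt.$$

**Theorem 2 (Polynomial-time oracle inequality).** Suppose Assumptions 1 and 2 hold and $n\ge\ell^3$. Put
$$\delta=\min_{h\in[n]}\{\alpha_h+\operatorname{pen}(h)\}\ \text{ for P1},\qquad \delta=\sqrt{\ell/n}\ \text{ for P2 with Gaussian data}.$$
With probability at least $1-1/(np)$, and also in expectation, Exhibit 1 satisfies
$$\mathcal L\le C\big\{d\,r+\operatorname{Weak}(C\delta)\big\}.$$

**Corollary 1 (Adaptive rates).** Suppose Assumption 3 also holds. There is $c=c(m,q)>0$ such that the following hold for large $n$ and $n\le p\le\exp(n^c)$.

1. With P1, $\mathbb E\mathcal L\lesssim(\ell/n)^{2m/(4m+q)}$. If all nonzero edge strengths exceed $C(\ell/n)^{2m/(4m+q)}$, then $\mathbb E\mathcal L\lesssim r_n$.
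2. With P2 and Gaussian data, $\mathbb E\mathcal L\lesssim r_n+\sqrt{\ell/n}$. If $q>2m$, or if all nonzero edge strengths exceed $C\sqrt{\ell/n}$, then $\mathbb E\mathcal L\lesssim r_n$.

The rate $r_n$ cannot be improved even if the covariate is observed, $E$ is known, and all edges have constant strength (Appendix A.2).

**Remark 3 (Shared backbones).** The estimator uses none of $z$, $m$ or $q$. Suppose $\Theta(z)=V(u(z))$, where $u$ is an arbitrary map into $[-1,1]^b$, and $V$ is $\mathcal K$-valued and satisfies Assumptions 2 and 3. Then Corollary 1 holds with $b$ in place of $q$. The backbone $u$ contributes no approximation error, whatever its depth, input dimension or regularity.

We next examine the weak-edge term through low-degree polynomials, a standard restricted model of computation (Schramm and Wein, 2022).

**Theorem 3 (Low-degree lower bounds).** Let $D\ge1$. If every entry of $\widehat\Theta$ is a polynomial of degree at most $D$ in $x^1,\dots,x^n$, then
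$$\sup_{\mathcal P_{\rm N}}\mathbb E\mathcal L\gtrsim D^{-4}n^{-1/2},\qquad \sup_{\mathcal P}\mathbb E\mathcal L\gtrsim D^{-4}n^{-2m/(4m+q)}.$$

For polylogarithmic $D$ and $n\le p\le n^{O(1)}$, Theorems 1 and 3 match both worst-case bounds of Corollary 1 up to logarithms. For Gaussian data, a polynomial gap from the minimax rate thus appears exactly when $q<2m$.

**Edge-wise recovery.** The loss also controls the regression coefficients and the individual skeletons.

**Corollary 2.** The output of Exhibit 1 satisfies $(np)^{-1}\sum_{i,j}\|\widehat\beta^i_j-\beta_j(z^i)\|^2\le C\mathcal L$. Suppose that every $|\beta_{jk}(z^i)|$ is at most $b_0$ or at least $b_0+\kappa$. Then thresholding at $b_0+\kappa/2$ misclassifies at most $C\mathcal L/\kappa^2$ edges per individual and node, on average.

## 4 Discussion

Under sparsity, a large number of nodes makes up for a missing covariate. The results concern individuals whose response is observed. A new individual can be added to the sample in a random position, and by exchangeability its expected error equals the average risk. Predicting a graph from $z$ alone still requires covariate data.

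Several limits remain. The loss averages over nodes, so it does not certify every edge. The responses are conditionally centered, as in (1). Theorem 3 is unconditional for polynomials, but is only evidence about general efficient algorithms. For $p<n$, Theorem 2 gives a term $p^{-2m/(2m+q)}$ where Theorem 1 has $(\log p)/p$, and we do not determine the best efficient rate there. Finally, the semidefinite programs are large, and we make no claim about their practical speed.

## A Technical Appendix

### A.1 Standard Tools and a Noise Lemma

We use Gaussian concentration and the Gaussian Poincaré inequality. We also use the Assouad, Fano and Varshamov–Gilbert lemmas (Tsybakov, 2009), and the following results. Here $\gamma,\gamma'$ are independent standard Gaussian arrays and $u\ge1$.

- **(T1)** (Adamczak, 2015.) If $X$ is a centered $\sqrt\Lambda$-Lipschitz image of $\gamma$, then $|X^\top AX-\mathbb EX^\top AX|\le C\Lambda(\|A\|\sqrt u+\|A\|_{\rm op}u)$ with probability at least $1-2\mathrm e^{-u}$.
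- **(T2)** (Götze et al., 2021.) Let $X_1,\dots,X_n$ be independent and centered. If their $\psi_{1/2}$ norms are bounded, then $|\sum X_i|\le C(\sqrt{nu}+u^2)$. If their $\psi_1$ norms are bounded, then $|\sum a_iX_i|\le Cu\|a\|$. Each holds with probability at least $1-2\mathrm e^{-u}$.
- **(T3)** (Pisier, 1986.) For locally Lipschitz $f$ and convex $\Phi$, $\mathbb E\Phi(f(\gamma)-\mathbb Ef)\le\mathbb E\Phi(\frac\pi2f'(\gamma)\gamma')$.
- **(T4)** (Latała, 2005.) $\mathbb E\|(a_{ij}\gamma_{ij})\|_{\rm op}\le C\{\max_i\|a_{i\cdot}\|+\max_j\|a_{\cdot j}\|+(\sum a_{ij}^4)^{1/4}\}$.
- **(T5)** (Hypercontractivity; O'Donnell, 2014.) A polynomial $f$ of degree $D$ in independent standard Gaussians, or in uniform signs, satisfies $\|f\|_{L^s}\le(s-1)^{D/2}\|f\|_{L^2}$ for $s\ge2$.
- **(T6)** (Caffarelli, 2000.) A law with density $\mathrm e^{-V}$, where $\nabla^2V\succeq I/\Lambda$, is a $\sqrt\Lambda$-Lipschitz image of $\gamma$.

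Put $N=S-\Sigma$. For $v\in\mathcal V$, put $s_v=\mathbb Ey_v$ and $N_v=y_v-s_v$. With $v_\pm=(\mathbf e_j\pm\mathbf e_k)/\sqrt2$, polarization gives
$$S_{jk}=\tfrac12(y_{v_+}-y_{v_-}),\qquad s_{v_\pm}=\tfrac12(\Sigma_{jj}+\Sigma_{kk})\pm\Sigma_{jk}.\tag2$$
Let $Q_h$ project onto a subspace attaining $\alpha_h$. Let $h_*$ attain the minimum in $r$, and write $Q=Q_{h_*}$ and $Q^\perp=I-Q$.

**Lemma 1.** Under Assumption 1 and $n\ge\ell^3$, the following hold together with probability at least $1-1/(np)$, for a sufficiently large $C_0(\Lambda)$.

(a) $N^\top N\preceq C_0nI+H_0$ for a symmetric $H_0$ with $\|H_0\|_{\max}\le C_0\sqrt{n\ell}$.

(b) For every orthonormal family $O\subseteq\mathcal V$, the matrix $N_O=(N_v)_{v\in O}$ equals $M+R$, where $\|M\|_{\rm op}^2\le C_0(n+p)$ and $\|R\|^2\le C_0p\ell^2$.

(c) For Gaussian data and every $v\in\mathcal V$, put $\xi_v=\frac13\|y_v\|^2-2\langle y_v,s_v\rangle+\|s_v\|^2$. Then $|\xi_v|\le C_0\sqrt{n\ell}$ and $|\langle N_v,Q^\perp s_v\rangle|\le C_0\ell\|Q^\perp s_v\|$.

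*Proof.* (a) The Poincaré inequality gives $\operatorname{Var}(x^{i\top}Ax^i)\le4\Lambda^2\|A\|^2$. Hence $\mathbb EN^\top N\preceq4\Lambda^2nI$. Take $H_0=N^\top N-\mathbb EN^\top N$. Its entries are sums of independent centered variables with bounded $\psi_{1/2}$ norms. Apply (T2) with $u=C\ell$ and a union bound, noting that $\ell^2\le\sqrt{n\ell}$.

(b) Fix $O$ and put $g_{iv}=v^\top x^i$. By (T3), $\mathbb E\|N_O\|_{\rm op}\le\pi\mathbb E\|(g_{iv}u_{iv})\|_{\rm op}$. Conditionally on the underlying $\gamma$, the rows of $(u_{iv})$ are independent centered Gaussians with covariance at most $\Lambda I$. By Jensen's inequality, replacing them by $N(0,\Lambda I)$ rows can only increase the expectation.

Gaussian concentration bounds the expected largest row and column norms of $g$ by $C(\sqrt p+\sqrt{\log n})$ and $C(\sqrt n+\sqrt{\log p})$. Also $\mathbb E\sum g_{iv}^4\le Cnp$. So (T4) gives $\mathbb E\|N_O\|_{\rm op}\le\frac14\sqrt{C_0(n+p)}$ for large $C_0$.

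Let $b^2=12\Lambda\ell$. Outside an event of probability $(np)^{-3}$, we have $|v^\top x^i|\le b$ for all $i$ and all $v\in\mathcal V$. Let $\Delta_O$ be the Frobenius distance from $(\min\{g_{iv}^2,b^2\}-\mathbb Eg_{iv}^2)$ to the operator-norm ball of radius $\sqrt{C_0(n+p)}$. By Markov's inequality, $\Delta_O=0$ with probability at least $1/2$. It is a $2b\sqrt\Lambda$-Lipschitz function of $\gamma$, so
$$\mathbb P(\Delta_O^2>8b^2\Lambda u)\le\mathrm e^{-u}.$$
There are at most $\mathrm e^{3p\ell}$ families $O$. Taking $u=6p\ell$ proves (b).

(c) Here $\xi_v=\frac13\sum_is_{v,i}^2(\gamma_i^4-6\gamma_i^2+3)$, which is a centered sum. Both claims follow from (T2) and a union bound.

The constants can be chosen so that each of the five exceptional events has probability at most $(np)^{-3}$. ∎

### A.2 Proof of Theorem 1

**Upper bounds.** For a finite set $\mathcal N\subset\mathcal K^n$, let $\widehat\Theta$ minimize $\mathcal R(T)=\langle S,T\rangle-\sum_i\log\det T^i$ over $\mathcal N$. On $\mathcal K$, the Hessian of $-\log\det$ has eigenvalues in $[\Lambda^{-2},\Lambda^2]$. Hence
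$$\tfrac1{2\Lambda^2}\|T-\Theta\|^2\le\mathcal R(T)-\mathcal R(\Theta)-\langle N,T-\Theta\rangle\le\tfrac{\Lambda^2}2\|T-\Theta\|^2.$$
Apply (T1) to $(x^1,\dots,x^n)$ and the block diagonal matrix with blocks $T^i-\Theta^i$. With probability at least $1-2\mathrm e^{-u}$, all $T\in\mathcal N$ satisfy
$$|\langle N,T-\Theta\rangle|\le\tfrac1{4\Lambda^2}\|T-\Theta\|^2+C(u+\log|\mathcal N|).$$
Therefore $\mathbb E\|\widehat\Theta-\Theta\|^2\lesssim\min_{T\in\mathcal N}\|T-\Theta\|^2+\log|\mathcal N|+1$.

Build $\mathcal N$ from the following choices, and apply $\Pi$ to each resulting array.

- Choose a graph of degree at most $d$. There are at most $p^{dp}$ choices.
- For each of its entries, choose a function from a sup-norm $\tau$-net of the $(m,B)$-smooth functions. By the Kolmogorov–Tikhomirov bound, this net has log-size at most $C\tau^{-q/m}$.
- If the covariate is hidden, choose each $z^i$ from a grid of mesh $p^{-1/(2(m\wedge1))}$. This adds $Cn\log p$ to $\log|\mathcal N|$ and $Cp^{-1/2}$ to each entry's error.

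The risk is at most $C(\tau^2+\tau^{-q/m}/n+(\log p)/n)$, plus $C(\log p)/p$ in the hidden case. Take $\tau^2=r_n$. The constant estimator $I$ gives the bound $C$.

**Lower bounds.** Let $\bar p=\lfloor p/2\rfloor$. Divide the cube into $h$ congruent subcubes, called cells. Fix a smooth $\psi$ with $|\psi|\le1$, supported inside the cube, and let $\psi_c$ be its rescaled copy in cell $c$. For signs $\sigma_{cj}$, put
$$g_j(z)=\sum_c\sigma_{cj}\psi_c(z),\qquad j\le\bar p.\tag3$$
The function $ag_j$ is $(m,Cah^{m/q})$-smooth.

In this subsection, $\psi=1$ on $[-\frac12,\frac12]^q$. All models below are Gaussian, with $\Theta_{jj}=1$ and spectrum in $[\frac12,2]$. Their Kullback–Leibler divergences are at most a constant times the squared Frobenius distances. The constant $c_1>0$ is sufficiently small.

*The term $r_n$.* Take $\Theta_{j,\bar p+j}=\frac14+ag_j$, with $h=\lfloor n^{1/(2m+q)}\rfloor^q$ and $a^2=c_1h/n$. Condition on the design and put $t_c=\sum_i\psi_c(z^i)^2$. Flipping $\sigma_{cj}$ moves the corresponding entries by squared distance $4a^2t_c$, at divergence at most $Ca^2t_c$. Assouad's argument, with $1-\mathrm{TV}\ge\frac12\mathrm e^{-\mathrm{KL}}$, bounds the Bayes risk below by
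$$\frac1{4np}\sum_{c,j}\mathbb E\big[a^2t_c(1-Ca^2t_c)\big].$$
Since $\mathbb Et_c\asymp n/h$ and $\mathbb Et_c^2\lesssim(n/h)^2$, this has order $a^2\asymp r_n$. The graph is known here, and all its edges have magnitude at least $1/8$.

*The term $(\log p)/n$.* Take constant matrices with $\Theta_{j,\bar p+\pi(j)}=a$, for permutations $\pi$ of $[\bar p]$. At most $\bar p!/\lceil\bar p/2\rceil!$ permutations agree with a given one in at least half their positions. So there is a family of log-size of order $p\log p$ whose members differ pairwise in at least half their positions. Pairwise losses have order $a^2$, and divergences are at most $Cnpa^2$. Apply Fano's lemma with $a^2=c_1(1\wedge(\log p)/n)$.

*The term $(\log p)/p$.* Take $h=\lfloor p^{1/(4m)}\rfloor^q$ and $a^2=c_1(\log p)/p$. For large $p$, we can choose the $h$ sign vectors $\sigma_{c\cdot}$ at pairwise Hamming distance at least $\bar p/8$. Put $\Theta_{j,\bar p+j}=ag_j$, and reveal this function to the estimator. The other observations then carry no information about $z^i$.

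With probability $2^{-q}$, the point $z^i$ lies in the central half-cube of its cell. Given this event, $\Theta^i$ is uniform on $h$ matrices at pairwise squared distances of order $pa^2$. Their divergences are at most $Cpa^2\le\frac14\log h$. Fano's lemma gives $\mathbb E\|\widehat\Theta^i-\Theta^i\|^2\gtrsim pa^2$ for each $i$. ∎

### A.3 Proof of Theorem 2

We work on the event of Lemma 1, after which the argument is deterministic. We use twice that the edges of a graph of degree at most $\bar d$ split into at most $2\bar d-1$ matchings. For each matching, the associated vectors $v_\pm$ are orthonormal.

**Lemma 2 (Learned smoother).** There are $\omega=C\sqrt{n\delta}$ and numbers $\rho_{jk}=\rho_{kj}\ge0$ such that
$$\|\widetilde\Sigma_e-\Sigma_e\|\le\omega+\rho_e$$
for all off-diagonal $e$. Moreover, $\sum_e\rho_e^2\le Cdnpr$ over the edges of any graph of degree at most $\bar d$.

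*Proof for P1.* For each $h$,
$$\tfrac12S^\top Q_h^\perp S\preceq N^\top N+\Sigma^\top Q_h^\perp\Sigma.$$
So $W=Q_h$, $H=H_0$, $K=\Sigma^\top Q_h^\perp\Sigma$ is feasible, and $t_h\le n\alpha_h$.

Let $h_0$ attain $\delta$, and put $\bar h=\max(h_0,\hat h)$. The choice of $\hat h$ gives $t_{\hat h}\le n\delta$ and $\operatorname{pen}(\bar h)\le\delta$. We also have $\bar h/p\le r$. This is immediate if $\bar h\le h_*$. Otherwise it follows from $\operatorname{pen}(\bar h)\le\delta\le r+\sqrt{h_*\ell/n}$.

Fix any $J\subseteq[p]^2$. Put $\Delta=npr+|J|n\delta$, $W=\widehat W$ and $\overline W=I-W$. Let $P$ be an orthogonal projection of rank at most $\bar h$ whose range lies in $\mathbb R^J$. Then
$$\langle P,H\rangle\le\sqrt{\bar h}\,|J|\,\|H\|_{\max}\le C_0|J|n\delta,\qquad \langle P,K\rangle\le|J|t_{\hat h}.$$
The first bound also holds for $H_0$. Lemma 1(a), the constraint of P1, and $\overline W^2\preceq\overline W$ therefore give
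$$\|N_JP\|^2\le C\Delta,\qquad\|\overline WS_JP\|^2\le C\Delta.\tag4$$

Now $(\widetilde\Sigma-\Sigma)_J=WN_J-\overline W\Sigma_J$. Since $0\preceq W\preceq I$ and $\operatorname{tr}W\le\bar h$, the quantity $\|WN_J\|^2$ is at most the sum of the top $\bar h$ squared singular values of $N_J$. By (4), this is at most $C\Delta$.

Next let $P$ project onto the row space of $Q_{h_0}\Sigma_J$. Then
$$\Sigma_J=S_JP-N_JP+Q_{h_0}^\perp\Sigma_J(I-P).$$
The last term has squared norm at most $|J|n\alpha_{h_0}\le\Delta$. Hence (4) gives $\|\overline W\Sigma_J\|^2\le C\Delta$.

We have shown that $\|(\widetilde\Sigma-\Sigma)_J\|^2\le C_1(npr+|J|n\delta)$ for every $J$. Put $\omega^2=C_1n\delta$ and $\rho_e=(\|\widetilde\Sigma_e-\Sigma_e\|-\omega)_+$. Taking $J=\{e:\rho_e>0\}$ gives
$$\sum_e\rho_e^2\le\sum_{e\in J}\big(\|\widetilde\Sigma_e-\Sigma_e\|^2-\omega^2\big)\le C_1npr.$$

*Proof for P2.* For any $W$, expanding $y_v=s_v+N_v$ gives
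$$\tfrac13\|y_v\|^2-y_v^\top Wy_v=\xi_v+s_v^\top\overline Ws_v+2N_v^\top\overline Ws_v-N_v^\top WN_v.\tag5$$
Put $a_v=\|Q^\perp s_v\|$. By (2), $a_v^2\le4n\alpha_{h_*}$. At $W=Q$, Lemma 1(c) bounds (5) by $C_0\sqrt{n\ell}+a_v^2+2C_0\ell a_v$. So $Q$ is feasible with $t=Cnr$, and optimality gives
$$\hat t+(1+n/p)\operatorname{tr}\widehat W\le Cnr.\tag6$$

Now take $W=\widehat W$. Let $Q'$ project onto the range of $\overline WQ$, which has dimension at most $h_*$. Put $\nu_v=N_v^\top(W+Q')N_v$. From $\overline Ws_v=\overline WQs_v+Q^\perp s_v-WQ^\perp s_v$ we obtain
$$|N_v^\top\overline Ws_v|\le\sqrt{\nu_v}\,\big(\|\overline Ws_v\|+2a_v\big)+C_0\ell a_v.$$
The left side of (5) is at most $C_0\sqrt{n\ell}+\hat t$, and $\|\overline Ws_v\|^2\le s_v^\top\overline Ws_v$. Solving the resulting quadratic inequality gives $\|\overline Ws_v\|^2\le C(\sqrt{n\ell}+nr+\nu_v)$. Since $\|WN_v\|^2\le\nu_v$, the same bound holds for $\|Wy_v-s_v\|^2$.

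By (2), the first claim holds with $\omega^2=C\sqrt{n\ell}$ and $\rho_{jk}^2=C(nr+\nu_{v_+}+\nu_{v_-})$. For an orthonormal family $O$, Lemma 1(b) and (6) give
$$\sum_{v\in O}\nu_v\le2\|M\|_{\rm op}^2\operatorname{tr}(W+Q')+4\|R\|^2\le Cnpr.$$
Summing over matchings proves the second claim, because $\bar d\le Cd$. ∎

**Lemma 3 (Refit).** Every graph $G$ of degree at most $\bar d$ satisfies $\|\operatorname{SVT}_\lambda(S_G)-\Sigma_G\|^2\le Cdnpr$.

*Proof.* By (2), the columns of $N$ on a matching arise from some $N_O$ by right multiplication with a matrix of operator norm 1. The diagonal columns themselves form an $N_O$. Concatenating at most $2\bar d$ decompositions from Lemma 1(b) gives $N_G=M+R$, with $\|M\|_{\rm op}\le\lambda$ and $\|R\|^2\le Cdp\ell^2$.

By Weyl's inequality, $\operatorname{SVT}_\lambda(Q\Sigma_G+M)$ has rank at most $h_*$. It is within $2\lambda$ of $Q\Sigma_G$ in operator norm, and hence within $\sqrt{8h_*}\,\lambda$ in Frobenius norm. The map $\operatorname{SVT}_\lambda$ is the proximal map of a multiple of the nuclear norm, so it is 1-Lipschitz. Therefore
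$$\|\operatorname{SVT}_\lambda(S_G)-\Sigma_G\|\le\sqrt{8h_*}\,\lambda+\|R\|+2\|Q^\perp\Sigma_G\|.$$
Finally, $\|Q^\perp\Sigma_G\|^2\le(\bar d+1)pn\alpha_{h_*}$. ∎

**Contraction.** Consider one iteration from $T\in\mathcal K^n$, and put $A=F-\Theta-\eta\Sigma$. The derivative of $X\mapsto X+\eta X^{-1}$ is the self-adjoint map $Z\mapsto Z-\eta X^{-1}ZX^{-1}$. On the convex set $\mathcal K$, its eigenvalues lie in $[0,1-4\epsilon]$. Thus
$$\|A\|\le(1-4\epsilon)\|T-\Theta\|.\tag7$$
Also $Y=\Theta+A+\eta(\Sigma-\widetilde\Sigma)$. With $b_e=\|A_e\|+\rho_e$, Lemma 2 gives $\|Y_e-\Theta_e\|\le b_e+\omega$.

Let $J$ contain the pairs in $E\setminus G$ with $\|\Theta_e\|>2\omega/\epsilon$. The other pairs in $E\setminus G$ have total squared norm at most $np\operatorname{Weak}(C\delta)$.

An edge $e$ of $J$ was rejected because one of its endpoints, say $j$, already had $\bar d$ accepted edges $f$. Each has $\|Y_f\|\ge\|Y_e\|$, and at least $\bar d-d$ of them lie outside $E$. For every such $f$,
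$$\|\Theta_e\|\le\|Y_f\|+b_e+\omega\le b_f+b_e+2\omega.$$
Summing below over the accepted edges at $j$, we get
$$(1-\epsilon)\|\Theta_e\|\le b_e+\Big(\frac1{\bar d-d}\sum_{f\ni j}b_f^2\Big)^{1/2}.$$
Each node serves as $j$ for at most $d$ edges, and each $f$ has two endpoints. Since $2d/(\bar d-d)\le\epsilon^2$, Minkowski's inequality and Lemma 2 give
$$(1-\epsilon)\|\Theta_J\|\le\|A_J\|+\epsilon\|A\|+C\sqrt{dnpr}.$$
The sets $G$ and $J$ are disjoint, so
$$\|A_G-\Theta_J\|=\big(\|A_G\|^2+\|\Theta_J\|^2\big)^{1/2}\le\frac{1+\epsilon}{1-\epsilon}\|A\|+C\sqrt{dnpr}.\tag8$$

Before projection, the error of the next iterate is
$$A_G-\Theta_{E\setminus G}+\eta\big(\Sigma_G-\operatorname{SVT}_\lambda(S_G)\big).$$
Projection cannot increase its norm. Combine (7), (8), Lemma 3 and $(1+\epsilon)(1-4\epsilon)\le(1-\epsilon)(1-2\epsilon)$ to obtain
$$\|T_{\rm new}-\Theta\|\le(1-2\epsilon)\|T-\Theta\|+C\sqrt{dnpr}+\sqrt{np\operatorname{Weak}(C\delta)}.$$
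The initial error is at most $\Lambda\sqrt{np}$. After $\lceil\ell/\epsilon\rceil$ iterations its contribution is multiplied by at most $(np)^{-2}$. Summing the geometric series proves the probability bound. The bound in expectation follows from $\mathcal L\le\Lambda^2$ and $r\ge1/n$. ∎

### A.4 Proofs of Corollaries 1 and 2

A symmetric matrix supported in $E$ has operator norm at most $d+1$ times its largest absolute entry. So $\Theta(\cdot)$ is $(m,C)$-smooth in operator norm. Each derivative of $\Sigma=\Theta^{-1}$ is a finite sum of products of $\Sigma$ and derivatives of $\Theta$. Hence $\Sigma(\cdot)$ is also $(m,C)$-smooth, with $C$ independent of $p$.

Piecewise Taylor polynomials on $k^q$ cells approximate all its entries within $Ck^{-m}$. They form a space of dimension at most $Ck^q$. Therefore $\alpha_h\le Ch^{-2m/q}$.

For small $c$, choosing $h\asymp n^{q/(2m+q)}$ gives $r\lesssim r_n$. For P1, choosing $h\asymp(n/\ell)^{q/(4m+q)}$ gives $\delta\lesssim(\ell/n)^{2m/(4m+q)}$. If $q>2m$ and $c$ is small, then $\sqrt{\ell/n}\lesssim r_n$. Corollary 1 now follows from Theorem 2.

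For Corollary 2, both $\widehat\Theta^i$ and $\Theta^i$ lie in $\mathcal K$, so
$$\|\widehat\beta^i_j-\beta_j(z^i)\|\le(\Lambda+\Lambda^3)\|\widehat\Theta^i_{j\cdot}-\Theta^i_{j\cdot}\|.$$
Each misclassified coefficient contributes at least $\kappa^2/4$ to the squared error. ∎

### A.5 Proof of Theorem 3

Let $\mathbb P_0$ be the standard Gaussian model $\Theta\equiv I$. We construct a mixture $\mathbb P_1$ of admissible models under which low-degree polynomials have second moments at most a constant times larger.

**The mixture.** Use (3) with a nonzero odd $\psi$ and independent uniform signs. Draw an independent uniform permutation $\pi$ of $[\bar p]$. Given these and the $z^i$, let the pairs $(x^i_j,x^i_{\bar p+\pi(j)})$ be independent. Relative to the standard Gaussian law on $\mathbb R^2$, give them density
$$\sum_b\theta^b\phi_b(s)\phi_b(s'),\qquad\theta=ag_j(z^i),\qquad a^2=c_1D^{-4}\sqrt{h/n}.$$
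Any leftover coordinate is an independent standard Gaussian. There are two versions.

- For $\mathcal P_{\rm N}$, take $h=1$ and the orthonormal Hermite polynomials $\phi_b$, $b\ge0$. By Mehler's formula, the pair is Gaussian with unit variances and covariance $\theta$.
- For $\mathcal P$, take $h=\lfloor n^{1/(4m+q)}\rfloor^q$ and $b\in\{0,1\}$, with $\phi_0=1$ and $\phi_1=\sin$. The pair is centered, with unit variances and covariance $\theta/\mathrm e$. For small $c_1$, its negative log-density has Hessian at least $I/2$, so (T6) applies.

In both versions $a^2\le c_1h^{-2m/q}$. The precision entries are fixed smooth functions of $\theta$, and the graph is a matching. Assumptions 1–3 therefore hold for small $c_1$. Moreover,
$$\mathbb E_1\|\Theta-I\|^2\gtrsim npa^2,\tag9$$
where $I$ denotes the array $(I,\dots,I)$.

**The likelihood ratio.** Let $\Gamma$ range over the $n\times\bar p$ matrices of allowed indices $b$, and let $|\Gamma|$ be the sum of the entries. Put $\mu(\Gamma)=\mathbb E\prod_{i,j}g_j(z^i)^{\Gamma_{ij}}$. Expanding in $L^2(\mathbb P_0)$ gives $d\mathbb P_1/d\mathbb P_0=\sum_tL_t$, where $L_0=1$ and
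$$L_t=a^t\sum_{|\Gamma|=t}\sum_{\Gamma'}\mu(\Gamma)\,\mathbb P(\pi\Gamma=\Gamma')\prod_{i,j}\phi_{\Gamma_{ij}}(x^i_j)\,\phi_{\Gamma'_{ij}}(x^i_{\bar p+j}).$$
Here $\pi$ permutes columns. The matrix $\pi\Gamma$ is uniform on the orbit of $\Gamma$, and $\mu$ is constant on orbits. So the squared coefficients of $L_t$ sum to $V_t=a^{2t}\sum_{\rm orbits}\mu^2$.

Since $\psi$ is odd, $\mu(\Gamma)=0$ unless every row sum is even. A contributing matrix thus has $u\le t/2$ nonzero rows. We claim that
$$|\mu(\Gamma)|\le u^uh^{-u/2}.$$
This is trivial in the first version. In the second, $\Gamma$ is binary. Averaging over the signs then gives zero if one of the $u$ individuals shares its cell with none of the others. The probability that they occupy at most $u/2$ cells is at most $u^uh^{-u/2}$, which proves the claim.

For given row sums, an orbit is determined by a partition of the $t$ units into columns. There are therefore at most $t^t$ orbits. There are at most $n^u\binom{t-1}{u-1}$ row-sum vectors with $u$ nonzero entries. As $h\le n$,
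$$V_t\le a^{2t}t^t\sum_{1\le u\le t/2}\binom{t-1}{u-1}u^{2u}(n/h)^u\le\big(a^2t^2\sqrt{n/h}\big)^t.\tag{10}$$

**Second moments.** The next step follows the usual proof of the level-$k$ inequality (O'Donnell, 2014). Let $f$ be a polynomial of degree at most $D$. For $t>D$ we have $\mathbb E_0[L_tf^2]=0$. In the first version this is Hermite orthogonality. In the second, each term of $L_t$ has centered factors in $2t$ distinct coordinates, while each monomial of $f^2$ involves at most $2D$ coordinates.

By (T5), $\|L_t\|_{L^{D+1}}\le D^t\sqrt{V_t}$. In the second version, condition on the magnitudes $|\sin x^i_j|\le1$ and apply (T5) to their signs. Also,
$$\|f^2\|_{L^{1+1/D}}\le(1+2/D)^D\,\mathbb E_0f^2\le\mathrm e^2\,\mathbb E_0f^2.$$
For $c_1\le1/4$, Hölder's inequality and (10) now give
$$\mathbb E_1f^2\le\mathrm e^2\,\mathbb E_0f^2\sum_{t=0}^D\big(a^2D^4\sqrt{n/h}\big)^{t/2}\le2\mathrm e^2\,\mathbb E_0f^2.\tag{11}$$

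**Conclusion.** Let $R$ be the worst-case risk of $\widehat\Theta$ over the relevant class. Then $\mathbb E_0\|\widehat\Theta-I\|^2\le npR$ and $\mathbb E_1\|\widehat\Theta-\Theta\|^2\le npR$. Apply (11) to each entry of $\widehat\Theta-I$ and use (9):
$$npa^2\lesssim2\,\mathbb E_1\|\widehat\Theta-\Theta\|^2+2\,\mathbb E_1\|\widehat\Theta-I\|^2\le(2+4\mathrm e^2)\,npR.$$
Thus $R\gtrsim D^{-4}\sqrt{h/n}$. The two choices of $h$ give the two bounds. ∎
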